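\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\str}{\mathfrak{A}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\mf}{F^{\mathrm{mf}}}
\allowdisplaybreaks

\title{Weight Learning of Markov Logic Networks\\ Is Hard in the Interior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well the weights of a fixed Markov logic network can be learned in time polynomial in the domain size $n$ when the data lie well inside the relational marginal polytope. For 2-variable formulas, any inverse-polynomial error in log-likelihood is known to be achievable. We give a single 3-variable formula, with no hard constraints, for which error $n^{3-\delta}$ is not achievable for any $\delta>0$ unless $\mathsf{E}=\mathsf{NE}$, although the weight zero has error $O(n^3)$. The same holds for a one-parameter exponential random 3-uniform hypergraph model. In both models, approximate inference and sampling are hard at bounded weights. The error bound is nearly optimal, since a power of $\log n$ can always be saved, and the assumption $\mathsf{E}\neq\mathsf{NE}$ is necessary.
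\end{abstract}

\section{INTRODUCTION}

A Markov logic network \cite{richardson} (MLN) attaches real weights to first-order formulas and thereby defines a distribution on the relational structures over a finite domain. A task is called \emph{domain-liftable} if, for fixed formulas, it takes time polynomial in the domain size $n$ \cite{broeck}. Building on \cite{haaren}, Ku\v{z}elka and Kungurtsev \cite{kk} proved that for 2-variable formulas the log-likelihood can be maximized to within $\varepsilon$ in time polynomial in $n$, $1/\varepsilon$ and $1/\eta$. Here $\eta$, the \emph{interiority}, is the distance of the statistics of the data from the boundary of the relational marginal polytope. Ku\v{z}elka and Wang \cite{kw} extended this to every class of MLNs whose partition functions are domain-liftable.

It is natural to hope for more. The bound on the optimal weights in \cite{kk} is valid for all MLNs, and it shows that interior data need only moderate weights. The known lower bounds do not apply to this regime. Those for inference concern exact counting \cite{beame}, or use hard constraints and weights that grow with $n$ \cite{jaeger}. The one for polytope membership uses points polynomially close to a potential vertex \cite{kw}. Those for fitting graphical models \cite{bgs,montanari} need a growing number of parameters. Moreover, some models with many variables and moderate weights are tractable: dense exponential random graphs \cite{cd} with nonnegative interactions can be sampled efficiently for almost all parameters \cite{bnn}. Does interiority make weight learning tractable beyond two variables, at least approximately?

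In this paper we show that it does not, and we locate the accuracy that can be reached in the worst case. For one 3-variable formula and data of interiority $1/5$, no polynomial-time algorithm improves on the trivial error bound by a factor $n^\delta$, unless $\mathsf{E}=\mathsf{NE}$ (Theorem~\ref{thm:three}). This remains true, with more variables and a smaller constant interiority, when the possible worlds are just 3-uniform hypergraphs (Theorem~\ref{thm:hyper}). Conversely, for every MLN without hard constraints one can improve the trivial bound by a power of $\log n$, and by a power of $n$ if $\mathsf{E}=\mathsf{NE}$ (Theorem~\ref{thm:upper}).

The proofs draw on four lines of earlier work: (i) tiling problems whose only input is the size of the grid \cite{gi}, (ii) the use of balanced partitions to represent integers \cite{hn}, and of degrees to identify the parts of a graph limit \cite{ckm}, (iii) reductions from counting to parameter estimation \cite{sv,bgs,montanari}, and (iv) correlation rounding \cite{jkr}. What we add is a way of placing an extremal problem in the interior of the polytope, precisely enough that polynomially small gaps survive. The hard instance is then selected by the statistic of the training example. In \cite{jaeger,beame,kw} it is selected by the domain size.

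Section~\ref{sec:background} fixes notation and Section~\ref{sec:main} states the results. Sections~\ref{sec:entropy} and~\ref{sec:robust} develop the two tools shared by the lower bounds. The proofs are completed in Sections~\ref{sec:three}--\ref{sec:inference}, and Section~\ref{sec:conclusions} discusses their limits.

\section{BACKGROUND}\label{sec:background}

\subsection{Markov Logic Networks}

A language has finitely many predicates, all of positive arity. Formulas contain no quantifiers, constants or function symbols. The domain is $\Delta=[n]=\{1,\dots,n\}$. A possible world is a set of ground atoms, and $\Omega$ is the set of all possible worlds, so there are no hard constraints. The one exception is a \emph{hypergraph model}, whose language has a single ternary predicate and in which $\Omega$ is the set of 3-uniform hypergraphs on $\Delta$.

The \emph{statistic} $Q_\omega(\alpha)$ of a formula $\alpha$ is the fraction of its injective groundings that hold in $\omega$. For a list $\Phi=(\alpha_1,\dots,\alpha_l)$ we write $Q_\omega(\Phi)$ for the vector of statistics. The MLN with weights $\lambda\in\mathbb{R}^l$ is
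\[
p_\lambda(\omega)=\frac{e^{\langle\lambda,Q_\omega(\Phi)\rangle}}{Z(\lambda)},
\qquad Z(\lambda)=\sum_{\omega\in\Omega}e^{\langle\lambda,Q_\omega(\Phi)\rangle}.
\]
The formulas are always fixed, and constants in $O(\cdot)$ may depend on them. The letter $c$ denotes a positive constant whose value may change. Logarithms are natural. Averages $\E$ over elements of a finite set are taken with the elements independent and uniform.

\subsection{Weight Learning and Relational Marginal Problems}

The log-likelihood of a training example $\widehat\omega$ with $\theta=Q_{\widehat\omega}(\Phi)$ is $L(\lambda)=\langle\lambda,\theta\rangle-\log Z(\lambda)$. A \emph{learner} receives $\widehat\omega$ and returns rational weights $\lambda$. Its \emph{error} is $\sup L-L(\lambda)$. A randomized learner has to meet its error bound with probability $2/3$. Since $L\le0$, the weights $\lambda=0$ have error at most $\log|\Omega|=O(n^r)$, where $r$ is the largest arity in the language.

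The \emph{relational marginal polytope} \cite{kwds} is the convex hull of $\{Q_\omega(\Phi):\omega\in\Omega\}$. An example has \emph{interiority} at least $\eta$ if the polytope contains every point of its affine hull within distance $\eta$ of $\theta$. We use the following result.

\begin{lemma}[Bounding box \cite{kk}]\label{lem:box}
If the example has interiority at least $\eta>0$, then $L$ has a maximizer with $\|\lambda\|\le\log|\Omega|/\eta$.
\end{lemma}

We therefore write $\lambda=N\beta$, where $N=\Theta(n^r)$ will be specified in each proof. Put $F_n(\beta)=N^{-1}\log Z(N\beta)$. Let $N\cdot S_n(\theta)$ be the largest entropy of a distribution on $\Omega$ with expected statistics $\theta$. The function $S_n$ is concave and $0\le S_n\le O(1)$ on the polytope. By the duality between maximum entropy and maximum likelihood \cite{kwds,sv},
\begin{equation}\label{eq:dual}
S_n(\theta)=\inf_\beta\big(F_n(\beta)-\langle\beta,\theta\rangle\big).
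\end{equation}

\subsection{Tilings}

The classes $\mathsf{E}$, $\mathsf{NE}$ and $\mathsf{BPE}$ consist of the languages decidable in deterministic, nondeterministic and bounded-error randomized time $2^{O(|x|)}$.

A \emph{tiling system} consists of a finite set $T$, relations $\mathcal{V},\mathcal{H}\subseteq T^2$ and sets $T_1,\dots,T_4\subseteq T$. An \emph{$m$-tiling} is a map $w:[m]^2\to T$ with $(w(i,j),w(i+1,j))\in\mathcal{V}$ and $(w(i,j),w(i,j+1))\in\mathcal{H}$ wherever these are defined, and with
\[
w(1,j)\in T_1,\quad w(m,j)\in T_2,\quad w(i,1)\in T_3,\quad w(i,m)\in T_4 .
\]
Let $\M$ be the set of $m$ for which an $m$-tiling exists. The next lemma is a standard variant of a theorem of Gottesman and Irani \cite{gi}; the appendix recalls the argument.

\begin{lemma}\label{lem:tiling}
There is a tiling system with $\M$ infinite such that, for every language $\mathcal{L}\in\mathsf{NE}$, some map $x\mapsto m(x)\le2^{O(|x|)}$ computable in time $2^{O(|x|)}$ satisfies $x\in\mathcal{L}\Leftrightarrow m(x)\in\M$.
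\end{lemma}

We fix this tiling system for the whole paper.

\section{MAIN RESULTS}\label{sec:main}

Our two lower bounds have the same conclusions, so we name them once.

\begin{definition}\label{def:hard}
A formula $\alpha$ over a language of largest arity $3$ is \emph{hard to learn at interiority $\eta$} if the following hold for learners for $\Phi=(\alpha)$ that are only required to work on examples of interiority at least $\eta$.
\begin{enumerate}
\item[(i)] If a polynomial-time learner has error $O(n^{3-\delta})$ for some $\delta>0$, then $\mathsf{E}=\mathsf{NE}$. For a randomized learner the conclusion is $\mathsf{NE}\subseteq\mathsf{BPE}$.
\item[(ii)] If for every $\gamma$ some deterministic polynomial-time learner has error $O(n^3/\log^\gamma n)$, then $\mathsf{NE}\subseteq\mathsf{DTIME}(2^{2^{\delta|x|}})$ for every $\delta>0$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:three}
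There is a 3-variable formula, over one ternary predicate and some binary predicates, whose relational marginal polytope is $[0,1]$ and which is hard to learn at interiority $1/5$.
\end{theorem}

So the guarantee of \cite{kk} fails with three variables, even though the task is to maximize a concave function of one real variable. The next example shows why interiority offers no protection.

\begin{example}
Let $\psi(x,y,z)$ be a formula over binary predicates whose largest statistic is $q^*>0$, and let $\alpha=\psi(x,y,z)\wedge R(x,y,z)$. Give every grounding a fixed weight $\beta>0$. After summing over $R$, each true grounding of $\psi$ contributes a factor $(1+e^\beta)/2$. There are $\Theta(n^3)$ groundings but only $O(n^2)$ binary atoms, so $\E[Q_\omega(\psi)]=q^*-O(1/n)$. The binary relations are thus almost extremal. Yet $\E[Q_\omega(\alpha)]$ is close to $q^*e^\beta/(1+e^\beta)$, which is well inside the polytope $[0,q^*]$.
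\end{example}

One might suspect that the difficulty comes only from mixing arities, since a weight that is moderate for ternary atoms is very large for binary ones. The second theorem rules this out. In a hypergraph model with $|\lambda|=O(n^3)$, changing one hyperedge changes $\lambda Q_\omega(\alpha)$ by $O(1)$. Hence every hyperedge has a conditional probability bounded away from $0$ and $1$, whatever the others are.

\begin{theorem}\label{thm:hyper}
There are a constant $\eta>0$ and a hypergraph model with a single formula that is hard to learn at interiority $\eta$.
\end{theorem}

\begin{remark}
Symmetry need not be imposed. Given an unconstrained ternary predicate, declare $\{x,y,z\}$ a hyperedge if an odd number of its six orderings are true. Every hypergraph then arises from equally many worlds, so $L$ only changes by an additive constant.
\end{remark}

The two theorems also give lower bounds for inference with bounded normalized weights.

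\begin{corollary}\label{cor:inference}
For each of these two models there is a constant $B$ with the following properties, where the input is $n$ and an integer $\lambda$ with $|\lambda|\le Bn^3$. If $\log Z(\lambda)$ can be computed to within $O(n^{3-\delta})$ in time polynomial in $n$, for some $\delta>0$, then $\mathsf{E}=\mathsf{NE}$. If $p_\lambda$ can be sampled to within total variation distance $1/4$ in time polynomial in $n$, then $\mathsf{NE}\subseteq\mathsf{BPE}$.
\end{corollary}

The last theorem describes what interiority does provide.

\begin{theorem}\label{thm:upper}
Let $\Phi$ be any list of formulas over a language of largest arity $r$, and suppose that a lower bound $\eta\in(0,1]$ on the interiority of the example is given.
\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1)$, error $\varepsilon n^r$ is achievable in time $n^{O(1)}+2^{O((\varepsilon\eta)^{-3r})}$.
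\item[(b)] If $\mathsf{E}=\mathsf{NE}$, then error $O(n^{r-1/3}/\eta)$ is achievable in time $n^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $r=3$ and constant $\eta$, part (a) gives error $O(n^3/\log^{1/9}n)$ in polynomial time. Unless the collapse in Definition~\ref{def:hard}(ii) occurs, for our two models this is optimal up to the exponent of the logarithm. Part (b) and Theorem~\ref{thm:three} give an equivalence: $\mathsf{E}=\mathsf{NE}$ if and only if every $\Phi$ has, at every constant interiority, a polynomial-time learner with error $O(n^{r-\delta})$ for some $\delta>0$.
\end{remark}

\paragraph{Outline of the Proof:} Learned weights are approximate slopes of $S_n$, so a learner lets us compute $S_n$ by integration (Section~\ref{sec:entropy}). Whether $m\in\M$ can be expressed by an extremal problem on triples with a gap polynomial in $1/m$ (Section~\ref{sec:robust}). We then design formulas for which $S_n$ reaches an explicit upper bound at a point $\theta_m$ only if this extremal problem has value zero (Sections~\ref{sec:three} and~\ref{sec:hyper}).

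\section{FROM WEIGHTS TO ENTROPIES}\label{sec:entropy}

In this section $\Phi=(\alpha)$ and $N=\Theta(n^3)$.

\begin{definition}\label{def:encodes}
The formula $\alpha$ \emph{encodes $\M$ with margin $\eta_0>0$} if there are a closed interval $I$, positive integers $C,m_0$, and numbers $\theta_m\in I$ and $S^*_m$ for $m\ge m_0$, such that the following hold for all large $n$, uniformly in $m\ge m_0$.
\begin{enumerate}
\item[(E1)] $\theta_m$ and $S_m^*$ can be computed to within $1/n$ in time polynomial in $m$ and $n$.
\item[(E2)] A world with statistic at most $\min I-\eta_0$ and a world with statistic at least $\max I+\eta_0$ can be constructed in time polynomial in $n$.
\item[(E3)] If $m\in\M$, then $S_m^*\le S_n(\theta_m)\le S^*_m+O(\log n/n)$.
\item[(E4)] If $m\notin\M$, then $S_n(\theta_m)\le S^*_m-m^{-C}+O(\log n/n)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:reduction}
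If $\alpha$ encodes $\M$ with margin $\eta_0$, then it is hard to learn at every interiority $\eta\in(0,\eta_0)$.\footnote{The idea of recovering a partition function from fitted parameters appears in \cite{sv,bgs,montanari}. Here every query must also be an actual world of constant interiority.}
\end{lemma}

\begin{proof}
Fix $m_1\in\M$ with $m_1\ge m_0$. Given a large $m$, put $J=m^{C+1}$. Suppose that $n\ge J^2$ and that the learner has error at most $\varepsilon N$ on this domain, where $\varepsilon=O(J^{-2})$. We show how to decide whether $m\in\M$.

Changing one atom changes the statistic by $O(1/n)$. Transform one world of (E2) into the other, one atom at a time. Along the way we find worlds whose statistics $\vartheta_0,\dots,\vartheta_J$ are within $O(1/n)$ of the $J+1$ equally spaced points from $\theta_{m_1}$ to $\theta_m$. They have interiority at least $\eta$. Let $N\beta_j$ be the weight learned from the $j$-th world. By \eqref{eq:dual}, every $\theta$ in the polytope satisfies
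\begin{equation}\label{eq:slope}
S_n(\theta)\le F_n(\beta_j)-\beta_j\theta\le S_n(\vartheta_j)+\varepsilon-\beta_j(\theta-\vartheta_j).
\end{equation}
The choices $\theta=\vartheta_j\pm\eta$ show that $\beta_j=O(1)$. Applying \eqref{eq:slope} to $j$ and to $j+1$ gives
\[
-\beta_{j+1}(\vartheta_{j+1}-\vartheta_j)-\varepsilon
\le S_n(\vartheta_{j+1})-S_n(\vartheta_j)
\le-\beta_j(\vartheta_{j+1}-\vartheta_j)+\varepsilon .
\]
Sum over $j$. Every step equals $(\theta_m-\theta_{m_1})/J+O(1/n)$, so the difference between the upper and lower sums telescopes to $O(1/J+J/n+J\varepsilon)=O(1/J)$. Being concave and bounded, $S_n$ is $O(1)$-Lipschitz on the points of interiority at least $\eta$. Together with (E3) for $m_1$, this yields
\[
S_n(\theta_m)=S^*_{m_1}-\sum_{j=0}^{J-1}\beta_j(\vartheta_{j+1}-\vartheta_j)+O(m^{-C-1}).
\]
By (E3) and (E4), comparing this estimate with $S_m^*-m^{-C}/2$ decides whether $m\in\M$, for all but finitely many $m$.

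If the error is $O(n^{3-\delta})$, we can take $n$ polynomial in $m$, and Lemma~\ref{lem:tiling} gives $\mathsf{E}=\mathsf{NE}$. The weights with a given error bound form an interval, so a randomized learner can be made reliable by taking medians of repeated runs. If the error is $O(n^3/\log^\gamma n)$, we take $n=\lceil\exp(J^{2/\gamma})\rceil$ and decide $\M$ in time $\exp(O(m^{(2C+2)/\gamma}))$. As $\gamma$ is arbitrary, Lemma~\ref{lem:tiling} gives (ii).
\end{proof}

\section{ROBUST TILINGS}\label{sec:robust}

A learner with error $n^{3-\delta}$ does not notice a few violated constraints. We therefore need a description of $m$-tilings that tolerates violations and works on sets of any size.

A \emph{structure} $\str$ on a finite nonempty set gives each ordered pair $(x,y)$ a label from $\Lambda=\{0,1\}\times\{0,1,2\}\times T$. The first component says whether $x\preceq y$, the second is the \emph{type} $\tau(x,y)$, and the third is a tile $w(x,y)$. We write $x\prec y$ if $x\preceq y$ and not $y\preceq x$. The intention is that $\preceq$ arranges the elements in $m$ levels, type $1$ joins elements of the same level, and type $2$ leads cyclically to the next level. A triple is \emph{good} if each of its permutations $(x,y,z)$ satisfies the following conditions, and \emph{bad} otherwise.
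\begin{enumerate}
\item[(G1)] $x\preceq y$ or $y\preceq x$. If $x\preceq y\preceq z$, then $x\preceq z$.
\item[(G2)] $\tau(x,y)=1$ if and only if $x\preceq y$ and $y\preceq x$.
\item[(G3)] If $\tau(x,y)=2$ and $x\prec y$, then $x\prec z\prec y$ fails, $(w(x,z),w(y,z))\in\mathcal{V}$ and $(w(z,x),w(z,y))\in\mathcal{H}$.
\item[(G4)] If $\tau(x,y)=2$ and $y\prec x$, then $y\preceq z\preceq x$, $w(y,z)\in T_1$, $w(x,z)\in T_2$, $w(z,y)\in T_3$ and $w(z,x)\in T_4$.
\end{enumerate}
Let $d_h(x)=\Pr_y[\tau(x,y)=h]$ and define
\[
P_t(\str)=\Pr_{x,y,z}[(x,y,z)\text{ is bad}]+\E_x(d_1(x)-t)^2+\E_x(d_2(x)-t)^2 .
\]

\begin{lemma}\label{lem:robust}
Let $m$ be sufficiently large and $t=1/m$. If $m\in\M$, then some structure on $[m]$ has $P_t=0$. If $m\notin\M$, then every structure has $P_t\ge m^{-16}$.
\end{lemma}

\begin{proof}
For the first claim use an $m$-tiling and the usual order on $[m]$. Give type $1$ to the pairs $(i,i)$, type $2$ to the pairs $(i,i+1)$ and $(m,1)$, and type $0$ to the rest.

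Now suppose that $P=P_t(\str)<m^{-16}$. Draw $s=m^5$ independent elements $x_1,\dots,x_s$, and give each pair of distinct indices $(i,j)$ the label of $(x_i,x_j)$. Let $e_h(i)$ be the fraction of indices $j\ne i$ with $\tau(i,j)=h$. We want all triples of distinct indices to be good, and we want $|d_h(x_i)-t|\le t^2/16$ and $|e_h(i)-d_h(x_i)|\le t^2/16$ for all $i$ and $h\in\{1,2\}$. By the inequalities of Markov and Hoeffding, this fails with probability at most
\[
s^3P+256\,s\,m^4P+4s\exp\big(-(s-1)t^4/128\big)<1 .
\]
Fix a sample for which it holds.

By (G1), the relation $\preceq$, made reflexive, is a total preorder on the indices. Call its equivalence classes levels. By (G2), the level of $i$ has $1+(s-1)e_1(i)$ members, so its relative size is within $t^2/4$ of $t$. The only integer between $1/(t+t^2/4)$ and $1/(t-t^2/4)$ is $m$. Hence there are exactly $m$ levels, which we number in increasing order.

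Call $j$ a successor of $i$ if $\tau(i,j)=2$. By (G2)--(G4), the successors of an index on level $a<m$ lie on level $a+1$, and those of an index on level $m$ lie on level $1$. Each level has more than $2m+4$ members, and each index has more than $2m+4$ successors. So we can greedily choose two sequences $i_0,\dots,i_{m+1}$ and $j_0,\dots,j_{m+1}$ that start on level $m$, move to a successor at each step, and consist of $2m+4$ distinct indices. The map $(a,b)\mapsto w(i_a,j_b)$ on $[m]^2$ respects $\mathcal{V}$ and $\mathcal{H}$ by (G3). It satisfies the border conditions by (G4), applied to the first and last step of each sequence. Thus $m\in\M$.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:three}}\label{sec:three}

Take enough binary predicates to read the label of $(x,y)$ from their values at $(x,y)$, through a fixed surjection onto $\Lambda$. Every world then determines a structure on $\Delta$, and goodness is expressed by a quantifier-free formula $\mathit{Good}(x,y,z)$. With a ternary predicate $R$, let
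\begin{multline*}
\alpha(x,y,z)=\mathit{Good}(x,y,z)\wedge\Big[\tau(x,y)<\tau(x,z)\\
\vee\Big(\tau(x,y)=\tau(x,z)\wedge R(x,y,z)\wedge\big(R(x,z,y)\Leftrightarrow\tau(x,y)=0\big)\Big)\Big].
\end{multline*}
We show that $\alpha$ encodes $\M$ with $I=[0.74,0.76]$ and margin $0.24$. The theorem then follows from Lemma~\ref{lem:reduction}. We use $N=n(n-1)(n-2)$, so $\beta$ is the weight of one grounding.

Order $\Delta$ linearly and give type $0$ to all pairs of distinct elements. The statistic is then $0$ if $R$ is empty and $1$ if $R$ is full. So the polytope is $[0,1]$ and (E2) holds.

\paragraph{Summing over $R$.} Fix the structure. The groundings form pairs $\{(x,y,z),(x,z,y)\}$. Each pair depends on two $R$-atoms that no other pair uses. Average $e^{\beta\cdot(\text{number of true groundings in the pair})}$ over the four values of these atoms and write the result as $e^{2\varphi}$. For a bad triple $\varphi=0$. For a good triple,
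\[
e^{2\varphi}=\begin{cases}
e^\beta&\text{if }\tau(x,y)\ne\tau(x,z),\\
(1+e^\beta)/2&\text{if }\tau(x,y)=\tau(x,z)\ne0,\\
(3+e^{2\beta})/4&\text{if }\tau(x,y)=\tau(x,z)=0.
\end{cases}
\]
Hence the sum of $e^{N\beta Q_\omega(\alpha)}$ over the values of the $N$ atoms of $R$ with distinct arguments is
\begin{equation}\label{eq:conditional}
2^N\exp\Big(\sum_{x,y,z\text{ distinct}}\varphi(x,y,z)\Big).
\end{equation}
Define
\[
a(\beta)=\frac\beta2-\frac12\log\frac{1+e^\beta}2,\qquad
b(\beta)=\frac\beta2-\frac12\log\frac{3+e^{2\beta}}4,
\]
\[
G_\beta(d_1,d_2)=\frac\beta2-a(\beta)(d_1^2+d_2^2)-b(\beta)(1-d_1-d_2)^2 .
\]
If all triples were counted as good, then $\E_{y,z}\,\varphi(x,y,z)$ would equal $G_\beta(d_1(x),d_2(x))$. For $\beta\in[1,\log3]$, each of the three values of $\varphi$ for a good triple is at least some $c>0$. There are $O(n^2)$ remaining atoms and $O(n^2)$ triples with a repeated element. So, uniformly in these $\beta$,
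\begin{equation}\label{eq:freeenergy}
F_n(\beta)\le\log2+\max_{\str}\Big(\E_x\,G_\beta(d_1(x),d_2(x))-c\Pr[\text{bad}]\Big)+O(1/n).
\end{equation}

\paragraph{Selecting $m$.} The function $a$ is positive on $[1,\log3]$. The function $b$ is positive on $[1,\log3)$, with $b(\log3)=0$ and $b'(\log3)=-1/4$. So for large $m$ and $t=1/m$, the equation
\[
(1-2t)\,b(\beta)=t\,a(\beta)
\]
has a unique solution $\beta_m$ in a fixed small interval ending at $\log3$, and $\beta_m\to\log3$. The equation says that $(t,t)$ is a stationary point of the quadratic $G_{\beta_m}$. Therefore
\begin{equation}\label{eq:quadratic}
G_{\beta_m}(d_1,d_2)\le G_{\beta_m}(t,t)-a(\beta_m)\big((d_1-t)^2+(d_2-t)^2\big).
\end{equation}
Set
\[
\theta_m=\frac{\partial}{\partial\beta}G_\beta(t,t)\Big|_{\beta=\beta_m},\qquad
S_m^*=\log2+G_{\beta_m}(t,t)-\beta_m\theta_m .
\]
Then $\theta_m\to1/2-b'(\log3)=3/4$, so $\theta_m\in I$ for large $m$. We can find $\beta_m$ by bisection, which gives (E1). Combining \eqref{eq:dual}, \eqref{eq:freeenergy} and \eqref{eq:quadratic}, we obtain
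\[
S_n(\theta_m)\le F_n(\beta_m)-\beta_m\theta_m\le S_m^*-c\min_{\str}P_t(\str)+O(1/n).
\]
This is the upper bound in (E3). With Lemma~\ref{lem:robust} it also gives (E4) for $C=17$.

\paragraph{Attaining the bound.} Let $m\in\M$ and take a structure on $[m]$ with $P_t=0$. Map the elements of $\Delta$ independently and uniformly to $[m]$, and give each pair the label of its image. Then draw $R$ from its conditional distribution in the MLN with $\beta=\beta_m$. The image of a triple of distinct elements is uniform on $[m]^3$. So for every $\beta$, the logarithm of \eqref{eq:conditional} has expectation $N(\log2+G_\beta(t,t))$. Differentiating at $\beta_m$ shows that our random world has expected statistic $\theta_m$. The conditional entropy of the $N$ atoms of $R$ is the expected logarithm of \eqref{eq:conditional} minus $N\beta_m\theta_m$, which is $NS_m^*$. Hence $S_n(\theta_m)\ge S_m^*$, which completes (E3). \qed

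\section{PROOF OF THEOREM \ref{thm:hyper}}\label{sec:hyper}

There are now no binary atoms in which to store a structure, so we store it in the codegrees of a noisy hypergraph. Our statistic rewards hypergraphs whose hyperedges are well predicted by their codegrees. The accuracy of any such prediction limits the entropy, in a way that does not depend on what is stored. The noise level selects $m$.

An \emph{array} is a symmetric function $X:Y^3\to[-1,1]$ on a finite set $Y$. Its \emph{codegrees} and \emph{degrees} are $d(x,y)=\E_z X(x,y,z)$ and $d(x)=\E_y\,d(x,y)$. A hypergraph is identified with the array that is $1$ on hyperedges, $-1$ on the other triples of distinct elements, and $0$ elsewhere. A \emph{density} is a function of the form
\[
X\mapsto\E_{x_1,\dots,x_k}\prod_{\{i,j,h\}\in\mathcal{E}}X(x_i,x_j,x_h),
\]
where $\mathcal{E}$ is a set of 3-element subsets of $[k]$. A product of densities is again a density. In this section $N=\binom n3$.

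\subsection{Structures as Matrices}

Codegrees are symmetric while labels are not, so we first pass to matrices. Let $M$ be a nonempty rectangular matrix with entries in $\{0,1\}\times\Lambda$. Call a cell \emph{marked} if the first component of its entry is $1$, and let $\mu$ be the fraction of marked cells. Define a structure $\str(M)$ on the marked cells by giving the pair $((x,y),(x',y'))$ the label found in $M(x,y')$. Put
\[
\Pi(M,t)=(\mu-t)^2+\mu^3P_t(\str(M)),
\]
where the second term is $0$ if $\mu=0$. The quantity $P_t$ is an average over three independent elements. Consequently
\[
\Pi(M,t)=\E\,\pi\big(t,(M(x_i,y_j))_{i,j\le3}\big),
\]
with the average over three rows and three columns, for a fixed function $\pi$ that is a polynomial in $t$ with integer coefficients.

Let $m$ be large. If $m\in\M$, write the structure from Lemma~\ref{lem:robust} as an $m\times m$ matrix and mark its diagonal. This gives $\Pi(M,1/m)=0$. If $m\notin\M$, then by considering separately the cases $\mu\le1/(2m)$ and $\mu>1/(2m)$ we get
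\begin{equation}\label{eq:matrixgap}
\Pi(M,1/m)\ge m^{-20}\quad\text{for every }M .
\end{equation}

\subsection{Matrices as Arrays}

Let $q=4|\Lambda|$ and identify the possible entries of a matrix with $1,\dots,q/2$. Put $K=q+2$ and $\mathcal{D}=\{i/K^2:i\in\mathbb{Z},\ |i|\le K^2\}$.

For an $m\times m$ matrix $M$ we define an array $g=g_M$ with values $\pm1$. Its ground set has $K$ parts of size $2m$. Two of them, $U$ and $V$, are copies of $[m]\times\{\pm1\}$. The others are numbered by the $q$ odd integers $j$ with $|j|<q$. The values are as follows.
\begin{itemize}
\item On $(x,\sigma)\in U$, $(y,\sigma')\in V$ and an element of part $j$, the value is $\sigma\sigma'\sign(j+2M(x,y))$.
\item On elements of numbered parts $i,j,h$, the value is $\sign(i+j+h)$.
\item On two elements of $U$ and an element of part $1-q$, the value is $-1$.
\item On any other triple, the value is $1$ if the triple meets $U$ and $-1$ if it does not.
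\end{itemize}

\begin{lemma}\label{lem:array}
All degrees and codegrees of $g$ lie in $\mathcal{D}$. Moreover:
\begin{enumerate}
\item[(a)] The degree of an element depends only on its part, and not on $m$ or $M$. Different parts have different degrees. We have $\E\,d(x)=0$, and $\kappa_2=\E\,d(x)^2$ and $\kappa_3=\E\,d(x)^3$ are positive.
\item[(b)] The codegree of $(x,\sigma)\in U$ and $(y,\sigma')\in V$ is $(2+2\sigma\sigma'M(x,y))/K$.
\item[(c)] There is a rational polynomial $\Gamma$, independent of $m$ and $M$ and invariant under permuting $x,y,z$, with $g(x,y,z)=\Gamma(d(x),d(y),d(z),d(x,y),d(x,z),d(y,z))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (b) follows from $\sum_j\sign(j+2v)=2v$ for $1\le v\le q/2$. In all other codegrees and in all degrees, the values given by the first rule cancel when we average over $\sigma$ or $\sigma'$. The remaining values depend only on the parts, so all degrees and codegrees lie in $\mathcal{D}$.

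Let $z_j=\sum_{i,h}\sign(i+j+h)$. This is an odd, strictly increasing function of $j$, with largest value $z=z_{q-1}\le q^2$. Put $W=(q+1)^2$. After multiplication by $K^2$, the degree is $W-1$ on $U$, $3-W$ on $V$, $-z-2$ on part $1-q$, and $z_j$ on every other part $j$. These numbers are distinct because $W-z\ge2q+1>5$. Their sum is $0$. The sum of their cubes is $(W-1)^3-(W-3)^3-(z+2)^3+z^3$, which is positive because $W-3>z$. This proves (a).

The degrees determine the parts, and the codegree in (b) determines both $\sigma\sigma'$ and $M(x,y)$. So $g(x,y,z)$ is a fixed function of six numbers from $\mathcal{D}$. We interpolate this function and average the result over the permutations of $x,y,z$.
\end{proof}

\subsection{The Formula}

By interpolation, choose rational polynomials $\chi_U$ and $\chi_V$ that, on $\mathcal{D}$, are the indicators of the degrees of $U$ and $V$. Fix a map $\mathrm{dec}:\mathcal{D}\to[q/2]$ with $\mathrm{dec}((2\pm2v)/K)=v$ for $v\in[q/2]$. Choose a rational polynomial $\tilde\pi$ such that $\tilde\pi(t,(s_{ij}))=\pi(t,(\mathrm{dec}(s_{ij})))$ whenever all $s_{ij}\in\mathcal{D}$. Let $\xi(s)=\prod_{v\in\mathcal{D}}(s-v)^2$, and let $u_0\in(0,1)$ be a rational number to be fixed below.

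For an arbitrary array $X$ put $A=\E\,d(x)^2/\kappa_2$ and $A'=\E\,d(x)^3/\kappa_3$. If $A>0$, define the normalized degrees and codegrees $\hat d=(A'/A^2)\,d$, and set
\begin{align*}
\widehat X(x,y,z)&=\frac{A'}A\,\Gamma\big(\hat d(x),\hat d(y),\hat d(z),\hat d(x,y),\hat d(x,z),\hat d(y,z)\big),\\
\rho&=\E\big[2X\widehat X-\widehat X^2\big],\\
\Psi&=\E\,\xi(\hat d(x))+\E\,\xi(\hat d(x,y))
+\Big(\E\,\chi_U(\hat d(x))-\frac1K\Big)^2+\Big(\E\,\chi_V(\hat d(x))-\frac1K\Big)^2\\
&\quad+\Big(\E\Big[\tilde\pi\big(A-u_0,(\hat d(x_i,y_j))_{i,j\le3}\big)\prod_{i=1}^3\chi_U(\hat d(x_i))\chi_V(\hat d(y_i))\Big]\Big)^2,\\
f(X)&=DA^{D-1}\rho-(D-1)A^D-A^D\Psi .
\end{align*}
Thus $\widehat X$ predicts $X$ from its codegrees, $\rho$ measures the quality of the prediction, and $\Psi\ge0$ is a penalty.

When we expand these expressions, every degree or codegree factor introduces a fresh variable, so no triple of variables is repeated in a product. Hence $\rho$ and $\Psi$ are rational polynomials in densities and $1/A$. We take the integer $D\ge2$ so large that $A^{D-2}\rho$ and $A^{D-1}\Psi$ contain no negative power of $A$. This choice does not depend on $u_0$. Then $f$ is a rational linear combination of densities. As such it is defined for all arrays, and it vanishes when $A=0$.

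Put $u_m=u_0+1/m$. Suppose that $m\in\M$ is large, $\Pi(M,1/m)=0$ and $X=\sqrt{u_m}\,g_M$. Then $A=u_m$, and the $\hat d$ are the degrees and codegrees of $g_M$. It follows that $\widehat X=X$, $\rho=u_m$ and $\Psi=0$, and so
\begin{equation}\label{eq:design}
f(\sqrt{u_m}\,g_M)=u_m^D .
\end{equation}

We now choose $u_0$. Let $\ent(u)$ be the entropy of a $\pm1$-valued variable with mean $\sqrt u$, and let
\[
\beta(u)=-\frac{\ent'(u)}{Du^{D-1}}=\frac{\artanh\sqrt u}{2Du^{D-1/2}} .
\]
Both $\beta(u)$ and $\beta'(u)$ tend to infinity as $u\to1$. Choose $u_-\in(0,1)$ with $\beta'\ge1$ on $[u_-,1)$, and then $u_0\in(u_-,1)$ with $\beta(u_0)(u_0^D-u_-^D)\ge1$. For large $m$ put $\beta_m=\beta(u_m)=\Theta(1)$ and $J_m(u)=\beta_mu^D+\ent(u)$. Then
\begin{equation}\label{eq:peak}
J_m(u)\le J_m(u_m)-c(u-u_m)^2\qquad\text{for all }u\in[0,1].
\end{equation}
For $u\ge u_-$ this follows by integrating $J_m'(u)=Du^{D-1}(\beta(u_m)-\beta(u))$. For $u\le u_-$ it follows from $J_m(u_m)-J_m(u)\ge1-\log2$.

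It remains to turn $f$ into a single formula. Writing all its densities with the same $k$ variables, we have $f=\E\,\phi$, where $\phi$ is a rational multilinear polynomial in the entries of $X$ on $x_1,\dots,x_k$. Choose positive integers $C_1,C_2,\ell$ such that, on $\pm1$ entries, $C_1\phi+C_2$ takes values in $\{1,\dots,\binom{2\ell}{\ell}\}$. Number the binary words of length $2\ell$ with exactly $\ell$ ones, starting from $1$. Take $6\ell$ further variables, arranged in $2\ell$ disjoint triples, and read from them the word that records which triples are hyperedges.\footnote{As in von Neumann's procedure for removing the bias of a coin \cite{neumann}, words with equally many ones are equally likely.} Let $\alpha$ say:
\begin{quote}
this word has exactly $\ell$ ones, and its number is at most $C_1\phi(x_1,\dots,x_k)+C_2$.
\end{quote}
This is a Boolean combination of atoms. Put $c_i=4^{-\ell}C_i$. Injective and independent groundings differ by $O(1/n)$ in total variation. So a hypergraph $X$ in which a fraction $p$ of the triples are hyperedges satisfies
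\begin{equation}\label{eq:formula}
Q_X(\alpha)=(p(1-p))^\ell\,(C_1f(X)+C_2)+O(1/n)\le c_1f(X)+c_2+O(1/n).
\end{equation}

\subsection{Entropy Bounds}

We show that $\alpha$ encodes $\M$ with
\[
\theta_m=c_1u_m^D+c_2,\qquad S_m^*=\ent(u_m).
\]
Condition (E1) is clear. For a hypergraph $X$, let $u(X)=\max(\rho,0)$ if $A>0$, and $u(X)=0$ otherwise. Note that $\rho\le\E X^2<1$.

\begin{lemma}\label{lem:count}
$\sum_{X\in\Omega}e^{-N\ent(u(X))}\le e^{O(n^2\log n)}$.
\end{lemma}

\begin{proof}
Fix $u\in(0,1)$. We first count the hypergraphs with $u(X)\ge u$. The array $\widehat X$ is determined by the codegrees, so there are at most $(2n+1)^{n^2}$ possibilities for it. Fix one, and let $y_e$ be its value on the 3-element set $e$. Triples with a repeated element contribute nonpositively to $\rho$. Hence $\rho\ge u$ implies $\sum_e(2X_ey_e-y_e^2)\ge Nu$.

Let $a=\sqrt u$ and $s=\artanh(a)/(2a)$. The even function $y\mapsto\log\cosh(2sy)-sy^2$ has derivative $2s(\tanh(2sy)-y)$, which is positive on $(0,a)$ and negative on $(a,\infty)$. So it is largest at $y=\pm a$. The number of sign vectors $(X_e)$ satisfying the above inequality is therefore at most
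\[
e^{-sNu}\prod_e2\cosh(2sy_e)e^{-sy_e^2}\le\big(2\cosh(2sa)\,e^{-2sa^2}\big)^N=e^{N\ent(u)} .
\]
Thus at most $(2n+1)^{n^2}e^{N\ent(u)}$ hypergraphs have $u(X)\ge u$. This also holds for $u=0$. Now group the hypergraphs by $\lfloor N\ent(u(X))\rfloor$, and apply the bound to the smallest value of $u(X)$ in each group. There are at most $N+1$ groups, and each contributes at most $e\,(2n+1)^{n^2}$ to the sum.
\end{proof}

\begin{lemma}\label{lem:defect}
Let $m$ be large. For every hypergraph $X$, the number
\[
\zeta=J_m(u_m)-\beta_mf(X)-\ent(u(X))
\]
is nonnegative. If $m\notin\M$, then $\zeta\ge m^{-41}$.
\end{lemma}

\begin{proof}
Write $u=u(X)$. By \eqref{eq:peak},
\begin{equation}\label{eq:zeta}
\zeta\ge c(u-u_m)^2+\beta_m\big(u^D-f(X)\big).
\end{equation}
If $u=0$, then $f(X)\le0$, so $\zeta\ge cu_0^2$ and both claims hold. Otherwise $A>0$ and $u=\rho$, and
\begin{equation}\label{eq:tangent}
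u^D-f(X)=(u-A)^2\sum_{i=0}^{D-2}(i+1)A^iu^{D-2-i}+A^D\Psi\ge u^{D-2}(u-A)^2+A^D\Psi .
\end{equation}
This proves $\zeta\ge0$.

For the second claim we may assume that $\zeta$ is below a small constant. Then \eqref{eq:zeta} and \eqref{eq:tangent} give in turn $u=u_m+O(\sqrt\zeta)$, $A=u_m+O(\sqrt\zeta)$ and $\Psi=O(\zeta)$. In particular $A$ is bounded away from $0$, so all values of $\hat d$ are $O(1)$.

Round each $\hat d(x)$ and $\hat d(x,y)$ to a nearest point of $\mathcal{D}$. We have $\operatorname{dist}(s,\mathcal{D})^2=O(\xi(s))$ for all real $s$, so the first two terms of $\Psi$ show that the average change is $O(\sqrt\zeta)$. Let $U',V'\subseteq\Delta$ be the sets of elements whose rounded degrees are those of $U$ and of $V$. For $(x,y)\in U'\times V'$, let $M(x,y)$ be the image of the rounded codegree under $\mathrm{dec}$. Polynomials are Lipschitz on bounded sets, and $A-u_0=1/m+O(\sqrt\zeta)$. So the last three terms of $\Psi$ give
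\[
\frac{|U'|}n=\frac1K+O(\sqrt\zeta),\qquad
\frac{|V'|}n=\frac1K+O(\sqrt\zeta),\qquad
\Big(\frac{|U'||V'|}{n^2}\Big)^3\Pi(M,1/m)=O(\sqrt\zeta).
\]
Hence $M$ is nonempty and $\Pi(M,1/m)=O(\sqrt\zeta)$, with constants independent of $m$ and $n$. If $m\notin\M$, then \eqref{eq:matrixgap} gives $\zeta\ge cm^{-40}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hyper}]
Apply \eqref{eq:dual} with the normalized weight $\beta_m/c_1$, then \eqref{eq:formula} and Lemma~\ref{lem:count}:
\begin{align*}
S_n(\theta_m)&\le\frac1N\log\sum_{X}e^{N\beta_mf(X)}-\beta_mu_m^D+O(1/n)\\
&\le\max_X\big(\beta_mf(X)+\ent(u(X))\big)-\beta_mu_m^D+O(\log n/n)\\
&=S_m^*-\min_X\zeta+O(\log n/n).
\end{align*}
By Lemma~\ref{lem:defect}, this proves (E4) and the upper bound in (E3).

Let $m\in\M$ and take an $m\times m$ matrix with $\Pi(M,1/m)=0$. Map the elements of $\Delta$ independently and uniformly to the ground set of $g_M$. Given the map, choose the signs $X_e$ independently, with means given by $\sqrt{u_m}\,g_M$. The conditional entropy is $N\ent(u_m)$. Consider an injective grounding of $\alpha$. Since $\E\,g_M=0$, its $2\ell$ extra triples give independent fair bits, which are also independent of the hypergraph on $x_1,\dots,x_k$. Since $\phi$ is multilinear, its expectation is $f(\sqrt{u_m}\,g_M)$. By \eqref{eq:design}, the expected statistic is exactly $\theta_m$. Hence $S_n(\theta_m)\ge S_m^*$, and (E3) holds.

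Finally, fix a large $m_*\in\M$ and some $m_0>m_*$, and let $I=[c_1u_0^D+c_2,\theta_{m_0}]$. The empty hypergraph has statistic $0<\min I$. By the previous paragraph, for every large $n_0$ some hypergraph on $n_0$ elements has statistic at least $\theta_{m_*}>\max I$. Replace its elements by classes of nearly equal size, with $n$ elements in total. The resulting hypergraph has statistic at least $\theta_{m_*}-O(1/n_0+n_0/n)$. A sufficiently large fixed $n_0$ gives (E2) with a positive margin. Lemma~\ref{lem:reduction} finishes the proof.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:upper}}\label{sec:upper}

By adding unused variables, we may assume that all formulas have the same number $k\ge r$ of variables. We use $N=\binom nr$. The \emph{block} $Y_B$ of an $r$-element set $B\subseteq\Delta$ lists the truth values of the atoms whose set of arguments is $B$. The other $O(n^{r-1})$ atoms are called \emph{low}. A \emph{product model} is a distribution in which the low atoms are deterministic and the blocks are independent. By the Gibbs variational principle, $F_n(\beta)$ is the maximum of
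\[
\langle\beta,\E_p\,Q_\omega(\Phi)\rangle+H(p)/N
\]
over all distributions $p$, where $H$ denotes entropy, and the maximum is attained by the MLN. Let $\mf_n(\beta)$ be the maximum over product models.

\begin{lemma}\label{lem:meanfield}
For all $n,s\ge k$ and all $\beta$,\footnote{Mean-field bounds with polynomial rates for subgraph counts in graphs and hypergraphs are given in \cite{cdembo,cdp}. Our proof adapts correlation rounding \cite{jkr}.}
\[
\mf_s(\beta)-O\big((1+\|\beta\|)/s\big)\le F_n(\beta)\le\mf_n(\beta)+O\big((1+\|\beta\|)n^{-1/3}\big).
\]
\end{lemma}

\begin{proof}
For the lower bound, take a product model on $[s]$ and a uniformly random map $[n]\to[s]$. Wherever the map is injective on the arguments, copy each low atom from its image, and draw each block independently from the distribution of its image. Make all other atoms false. The map is injective on a given set of at most $k$ elements with probability $1-O(1/s)$. So the expected statistics and the normalized conditional entropy are within $O(1/s)$ of those of the product model.

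For the upper bound we may assume that $n$ is large. Let $p$ be the MLN, which is invariant under permutations of $\Delta$. Let $\mathcal{F}_j$ consist of the low atoms and all blocks that meet $[j]$. For $B$ disjoint from $[j]$, the entropy $h_j=H(Y_B\mid\mathcal{F}_j)$ does not depend on $B$. It is bounded and nonincreasing in $j$. So with $J=\lceil n^{2/3}\rceil$, some $j\le J$ satisfies $h_j-h_{j+k}=O(1/J)$.

Let $B'$ be a $k$-element set disjoint from $[j]$, and let $B\subseteq B'$ have $r$ elements. Every other block inside $B'$ meets $B'\setminus B$. By permutation invariance, the entropy of $Y_B$ given $\mathcal{F}_j$ and these other blocks is at least $h_{j+k}$. By the chain rule, given $\mathcal{F}_j$, the joint distribution of the blocks inside $B'$ has expected Kullback--Leibler divergence $O(1/J)$ from the product of its marginals. By Pinsker's inequality, the expected total variation distance is $O(J^{-1/2})$.

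For each value of $\mathcal{F}_j$, form the product model with the corresponding low atoms and conditional block marginals. On average, its expected statistics differ from those of $p$ by $O(J^{-1/2}+J/n)$, where the second term accounts for groundings that meet $[j]$. Its average entropy is at least $H(\omega\mid\mathcal{F}_j)\ge H(p)-O(Jn^{r-1})$. So one of these product models gives the claimed bound.
\end{proof}

By Lemma~\ref{lem:box}, it suffices to maximize the $O(1)$-Lipschitz function $\langle\beta,\theta\rangle-F_n(\beta)$ over a ball of radius $O(1/\eta)$. On this ball, Lemma~\ref{lem:meanfield}, used also with $n$ and $s$ exchanged, gives $|F_n-F_s|=O(s^{-1/3}/\eta)$ for $k\le s\le n$.

For (a), take $s=\min(n,\lceil C(\varepsilon\eta)^{-3}\rceil)$ with a large constant $C$. Take a grid of mesh $c\varepsilon$ in the ball, with $c$ small. It has $(2/(\varepsilon\eta))^{O(1)}$ points. At each of them, evaluate $F_s$ to within $c\varepsilon$ by listing the $2^{O(s^r)}$ worlds on $[s]$. Return $N\beta$ for the grid point with the largest computed value of $\langle\beta,\theta\rangle-F_s(\beta)$.

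For (b), the weights $0$ suffice if $\eta<1/n$. Otherwise take a grid of mesh $1/n$, whose points have $O(\log n)$ bits. Restricting the block probabilities of a product model to multiples of $1/n$ changes $\mf_n(\beta)$ by $O((\|\beta\|+\log n)/n)$. Consider the machine that receives $n$, $\beta$ and a threshold in binary, guesses such a product model, computes its objective value to within $1/n$, and accepts if the result exceeds the threshold. Its language is in $\mathsf{NE}$. If $\mathsf{E}=\mathsf{NE}$, inputs of length $O(\log n)$ can be decided in time $n^{O(1)}$. We try all thresholds of size $O(n)$ that are multiples of $1/n$. By Lemma~\ref{lem:meanfield}, this determines $F_n(\beta)$ to within $O(n^{-1/3}/\eta)$ at each of the polynomially many grid points, and we again return the best one. \qed

\section{PROOF OF COROLLARY \ref{cor:inference}}\label{sec:inference}

By Lemma~\ref{lem:box}, the examples in Theorems~\ref{thm:three} and~\ref{thm:hyper} have an optimal weight in $[-Bn^3,Bn^3]$ for some integer constant $B$. Both $L$ and $z=\log Z$ are $1$-Lipschitz. If $z$ can be approximated to within $O(n^{3-\delta})$, where we may assume $\delta\le1$, then trying all integer weights in this range is a learner with error $O(n^{3-\delta})$. This proves the first claim.

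For the second, let $h=n^2$. For $\omega\sim p_\lambda$ we have $\E\,e^{\pm hQ_\omega(\alpha)}=Z(\lambda\pm h)/Z(\lambda)$. By Markov's inequality, with probability at least $1-2e^{-5}$,
\[
z(\lambda)-z(\lambda-h)-5\le hQ_\omega(\alpha)\le z(\lambda+h)-z(\lambda)+5 .
\]
An approximate sample satisfies this with probability greater than $0.7$. Hence, with high probability, the median statistic of $O(\log n)$ samples satisfies it at each of the $O(n)$ multiples of $h$ in the range. Summing these inequalities outwards from $z(0)=\log|\Omega|$ determines $z$ on the whole range to within $O(n^2)$. As before, this gives a randomized learner with error $O(n^2)$. \qed

\section{CONCLUSIONS}\label{sec:conclusions}

Interiority bounds the weights of every MLN, and in the absence of hard constraints this suffices for an approximation scheme with error $\varepsilon n^r$. With two variables, the dependence on $1/\varepsilon$ can be made polynomial \cite{kk}. We have shown that with three variables it cannot, unless $\mathsf{E}=\mathsf{NE}$, and that the same obstacle occurs in dense exponential random hypergraphs with a bounded parameter.

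Our results have three limits. Both constructions use a ternary predicate, so they say nothing about languages with only unary and binary predicates. The training examples are chosen by the reduction and need not be typical samples from the model. Finally, the exponents of the logarithm in the upper and lower bounds do not match.

\appendix

\section{THE TILING SYSTEM}

Here we prove Lemma~\ref{lem:tiling}, using the counter idea of \cite{gi}. Let $\mathcal{L}_0$ consist of the codes of triples (nondeterministic machine, input, time bound in binary) such that the machine accepts the input within the bound. Then $\mathcal{L}_0\in\mathsf{NE}$, and every language in $\mathsf{NE}$ reduces to it in polynomial time with a linear increase in length. So it suffices to treat $\mathcal{L}_0$.

For a binary word $x$, let $v(x)$ be the integer with binary expansion $1x10^{C(|x|+1)}$. If the constant $C$ is large enough, some nondeterministic one-tape machine $M_1$ accepts the numeral of $v(x)$ within $v(x)$ steps when $x\in\mathcal{L}_0$, and never accepts it otherwise. We let $M_1$ idle after accepting. Let $M_2$ be a deterministic one-tape machine that repeatedly transforms its initial configuration for the numeral of $v$ into the one for $v-1$, and halts at zero. Its running time $\mathrm{time}(v)$ is strictly increasing in $v$, at least $v$, and at most polynomial in $v$. Both machines start at the left end of a one-way infinite tape.

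Consider $m\times m$ tables whose rows are successive configurations of $M_1$ and $M_2$, written on two tracks. We require that the first row contains the initial configurations for one common numeral without leading zeros, and that in the last row $M_1$ has accepted and $M_2$ has halted. No row may follow a halting configuration of $M_2$. These conditions can be checked on $3\times3$ windows. We take the legal windows, with missing neighbours indicated, as tiles. The relations $\mathcal{V}$ and $\mathcal{H}$ say that overlapping windows agree, and $T_1,\dots,T_4$ say which neighbours are missing.

An $m$-tiling exists exactly when $m=\mathrm{time}(v)+1$ for some $v$ that $M_1$ accepts within $m-1$ steps. Since $\mathrm{time}$ is injective, the map $m(x)=\mathrm{time}(v(x))+1$ has the required properties. This map is injective and $\mathcal{L}_0$ is infinite, so $\M$ is infinite. \qed

\end{document}
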